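# Robust Risk Minimization from a Single Markov Trajectory: Under Infinite Variance, Only the Missed Sets Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax excess risk of learning from one trajectory of a given Markov chain, when losses have a moment of order $\gamma\in(1,2)$ and possibly infinite variance. Let $m(T)$ be the largest stationary mass of a set that $T$ steps miss with probability above $1/4$, or $1/T$ if that is larger. Hiding large losses in such a set forces an excess risk of order $m(T)^{1-1/\gamma}$. We prove the converse. For every stationary chain, with no mixing or reversibility assumption, every doubling rate that dominates $m^{1-1/\gamma}$ is attained up to a constant factor. In particular, the minimax rate is exactly $m(T)^{1-1/\gamma}$ whenever $m$ is doubling. The estimator uses the transition kernel to reweight the trajectory, and it can be polynomially more accurate than averaging. The result is specific to infinite variance: it is false at $\gamma=2$. We also give a tuning-free estimator for unknown dynamics, and compute exact rates for autoregressive covariates and for random walks.

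## 1 Introduction

In time-series regression, policy evaluation and simulation, a risk must be minimized from a single dependent trajectory, often with heavy-tailed losses. For $T$ independent observations with a moment of order $\gamma\in(1,2)$, the optimal error has order $T^{-(1-1/\gamma)}$ [Devroye et al., 2016]. Lu et al. [2026] carried this exponent over to exponentially $\beta$-mixing data. Their log-truncated estimator has excess risk $O(pT^{-(1-1/\gamma)}\log(T/\delta))$ in dimension $p$, with the sample size deflated by the mixing time.

Their motivating question is how dependence and tail risk interact. A bound in terms of the mixing time cannot settle it, since chains with equal mixing times can treat rare events very differently. Autocorrelations, the usual measure of effective sample size, need not exist. We therefore fix an arbitrary chain and ask for the best accuracy that any method can extract from it.

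One obstruction is evident: nothing can be learned about a region that is never visited. One expects a second obstruction, because the visited regions are visited in the wrong proportions. We show that under infinite variance the second obstruction can be removed, and that under finite variance it cannot.

**Main Contribution.**

1. We show that the mass of missed sets determines the minimax excess risk of a Markov chain (Theorem 1). The upper bound has no logarithmic factor, its constant does not depend on the chain, and dimension and confidence enter through $p+\log(1/\delta)$.
2. We show that this fails at $\gamma=2$ (Theorem 2).
3. We give an estimator that needs neither the dynamics nor the tail index. It attains the same rate unless that rate falls faster than $T^{-1/2}$ over some range (Theorem 3).
4. We compute exact rates in two examples. With Gaussian autoregressive covariates, the effective sample size can exceed the mixing-time prediction by a logarithmic factor. With random walks, it can exceed it by a polynomial factor.

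**Related work.**

*Heavy tails under dependence.* Roy et al. [2021] and Lu et al. [2026] treat risk minimization under $\beta$-mixing. Lovas and Tukora [2026] study median-of-means under $\alpha$-mixing. Sarkar et al. [2026] obtain optimal dependence on the mixing time for stochastic gradient methods with heavy-tailed Markov noise. Under a spectral gap, Hofstadler [2024] proves the rate $T^{-(1-1/\gamma)}$ for the sample mean, sharpening Rudolf and Schweizer [2015]. These results describe classes of processes. Our upper and lower bounds concern the same given chain.

*Hitting times.* For reversible chains, hitting times characterize the mixing time [Oliveira, 2012, Peres and Sousi, 2015], and also the relaxation time and spectral profile [Hermon, 2023]. Chatterjee [2023] identifies the time needed for averages of square-integrable functions to converge in finite nonreversible chains. Our question concerns all estimators, and averages need not be optimal.

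*Techniques.* Our partition is a scale-dependent expander decomposition [Kannan et al., 2004]. The logarithmic loss at $\gamma=2$ resembles the one in higher-order Cheeger inequalities [Lee et al., 2014]. Repeated correction of a residual goes back to Halton [1962], and chaining of robust mean estimates appears in Bartl and Mendelson [2025]. Theorem 3 adapts the capacitary method of Maz'ya [2011], with the nonreversible capacity of Gaudillière and Landim [2014].

## 2 Problem statement and preliminaries

**Assumption 1** (Trajectory)**.** *The states $(X_t)_{t\ge0}$ form a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal $\pi$. Given the states, the observations $\xi_t\sim\Lambda(X_t,\cdot)$ are independent. The kernel $\Lambda$ is unknown.*

**Assumption 2** (Lipschitz loss)**.** *The set $\Theta$ is a compact subset of the unit ball of $\mathbb R^p$, and $|\ell(\theta;\xi)-\ell(\theta';\xi)|\le H_\xi\|\theta-\theta'\|$.*

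**Assumption 3** (Moment)**.** *$\mathbb E H_\xi^\gamma\le1$.*

Other radii and scales follow by rescaling, and convexity is not required. The excess risk of $\theta$ is $\sup_{\theta'}\mathbb E[\ell(\theta;\xi)-\ell(\theta';\xi)]$.

Fix the chain. Let $\mathfrak R_p(T,\delta)$ be the infimum of all $\varepsilon$ with the following property. For every $(\Theta,\ell)$, some estimator based on $(X_t,\xi_t)_{t=1}^T$ has excess risk at most $\varepsilon$ with probability at least $1-\delta$, for every $\Lambda$ satisfying Assumption 3. The estimator may depend on the chain.

For a measurable set $A$, define
$$M_n(A)=\mathbb P(X_1,\dots,X_n\notin A),\qquad h(A)=\inf\{n\ge1:M_n(A)\le1/4\}.$$
For $x>0$, the *blind mass* and its envelope of order $k$ are
$$m(x)=\max\Big\{1\wedge\tfrac1x,\ \sup_{h(A)>x}\pi(A)\Big\},\qquad \Psi_k(x)=\sup_{0<s\le x}\Big(\frac sx\Big)^k m(s)^{1-1/\gamma}.$$
Both are nonincreasing. The envelope is the least majorant of $m^{1-1/\gamma}$ for which $x^k\Psi_k(x)$ is nondecreasing.

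Let $\tau_T$ be the least $\tau\ge1$ such that $M_s(B)\le e^{1-s/\tau}$ whenever $s\le T$ and $\pi(B)\ge1/2$. Throughout,
$$0<\delta\le1/8,\qquad L=\log(1/\delta),\qquad q=\gamma/(\gamma-1).$$
Norms $\|\cdot\|_r$ and inner products refer to $\pi$, and $\pi(f;A)=\pi(f1_A)$.

**Remark 1.** *The set $A$ is fixed before the trajectory is drawn. Thus $m$ is not the mass of the unvisited states, which equals one whenever $\pi$ has no atoms.*

## 3 Residual reweighting estimator

Consider first the mean of $Y_t$, a real function of $\xi_t$. We clip $Y_t$ to $\bar Y_t$ and divide the trajectory into $J$ phases of decreasing length. In phase $j$ we sample a set of times $I_j$.

Lemma 3 provides a small set $O_j$ and a random function $w_j$, computed from the sampled states. Off $O_j$, averaging over $I_j$ is nearly the same as integrating against $w_j\pi$. Starting from $r_0=1$, put
$$z_j=r_{j-1}1_{O_j^c},\qquad r_j=z_j\Big(1-\frac{w_j}{14}\Big),\qquad \widehat\mu=\frac1{14}\sum_{j=1}^J\frac1{|I_j|}\sum_{t\in I_j}z_j(X_t)\bar Y_t.\tag{1}$$
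The residual $r_j$ records the part of $\pi$ not yet accounted for, and it shrinks geometrically. To minimize a risk, we apply (1) to loss increments along a sequence of nets and take medians over sliding windows (Appendix E).

### 3.1 Main Result

**Theorem 1** (Minimax excess risk)**.** *Let $\gamma\in(1,2)$ and $k\ge1$. There are an absolute constant $c>0$ and a constant $C_{\gamma,k}$ such that the following hold for every chain.*

*(a) $\mathfrak R_p(T,\delta)\ge c\,m(T)^{1-1/\gamma}$.*

*(b) If*
$$\delta\ge10^{-6}\quad\text{or}\quad T\ge96\,\tau_T\log(4/\delta),\tag{2}$$
*then*
$$\mathfrak R_p(T,\delta)\le C_{\gamma,k}\,\Psi_k\Big(\frac{T}{p+L}\Big).$$

*(c) If the chain is reversible and $T\ge L$, then $\mathfrak R_p(T,\delta)\ge c\,m(10T/L)^{1-1/\gamma}$. If also $T<\tau_TL/4$, then $\mathfrak R_p(T,\delta)\ge1/2$.*

Since $k$ is arbitrary, the bounds meet whenever $m$ has no abrupt drop.

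**Corollary 1** (Exact rate)**.** *Suppose $\gamma\in(1,2)$ and $m$ is doubling, that is, $m(x)\le D\,m(2x)$ for all $x$. Then, for all $T$,*
$$\mathfrak R_1(T,1/8)\asymp m(T)^{1-1/\gamma}.$$
*For reversible chains, $\mathfrak R_1(T,\delta)\asymp m(T/L)^{1-1/\gamma}$ whenever $T\ge96\tau_T\log(4/\delta)$. The constants depend only on $\gamma$ and $D$.*

**Remark 2** (Without doubling)**.** *Let $n(\varepsilon)$ be the least integer $n$ with $m(n)^{1-1/\gamma}\le\varepsilon$. For every chain, at $p=1$ and $\delta=1/8$, accuracy $c\varepsilon$ requires $n(\varepsilon)$ steps. Accuracy $C_{\gamma,k}\varepsilon$ is reached in $\lceil\varepsilon^{-1/k}n(\varepsilon)\rceil$ steps.*

*Some envelope is necessary. Let a chain on $N$ states resample uniformly with probability $1/t$ per step, and take $T=2Nt$. Then $m(T)=1/T$. For large fixed $N$, however, some state is missed with probability above $1/2$. If the states carry random signs, their mean stays uncertain by $1/N$ as $t\to\infty$.*

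**Theorem 2** (Failure at finite variance)**.** *Let $\gamma=2$. For every $T\ge2$ there is a reversible Gaussian autoregression such that, for all $k\ge1$,*
$$\mathfrak R_1(T,1/8)\ge c\sqrt{\log T}\ \Psi_k(T).$$

**Theorem 3** (Unknown dynamics)**.** *There is an estimator that uses only $\Theta$, $\ell$, $\delta$ and $\xi_1,\dots,\xi_T$ and has the following property. For every chain and every $\gamma\in(1,2]$, under Assumptions 1–3 and (2), its excess risk is at most $C\,\Psi_{1/2}(T/(p+L))$ with probability at least $1-\delta$. The constant $C$ is absolute.*

**Remark 3** (Comparison under mixing)**.** *Mixing gives $M_{ij}(A)\le(1-\pi(A))^i+i\beta(j)$. For exponentially $\beta$-mixing chains it follows that $m(x)\lesssim\log(ex)/x$ for $x\ge1$, and $\tau_T\lesssim\sqrt T$. Once $T\gtrsim p+L^2$, Theorem 3 gives the rate $((p+L)\log T/T)^{1-1/\gamma}$. For Markov data, this improves Corollary 1 of Lu et al. [2026] in $p$, $\log T$ and $\delta$, without tuning.*

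### 3.2 Examples

**Regression with autoregressive covariates.** Let $X_{t+1}=\Phi X_t+W_{t+1}$ be a stationary Gaussian autoregression in any dimension. The response has an arbitrary conditional law given $X_t$. Let $\varrho<1$ be the largest canonical correlation between $X_0$ and $X_1$, and put
$$t_0=\frac1{1-\varrho},\qquad \bar m(x)=\frac1x\Big(1+\frac{t_0}{\log(ex/t_0)}\Big).$$

**Corollary 2** (Autoregressive covariates)**.** *If $\gamma\in(1,2)$ and $T\ge Ct_0(p+L)$, then $\mathfrak R_p(T,\delta)\le C_\gamma\,\bar m(T/(p+L))^{1-1/\gamma}$, and the estimator of Theorem 3 attains this bound. If $\Phi=\varrho I$, then $\mathfrak R_1(T,\delta)\asymp_\gamma\bar m(T/L)^{1-1/\gamma}$.*

The effective sample size is therefore $\min\{T,(T/t_0)\log(T/t_0)\}$, rather than $T/t_0$. The gain arises because a Gaussian process leaves a rare set faster than it mixes.

**Policy evaluation along a random walk.** Let $X_t$ be the lazy simple random walk on $(\mathbb Z/n\mathbb Z)^d$, with $d\ge3$, $n\ge10$ and unknown heavy-tailed rewards.

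**Corollary 3** (Random walks)**.** *If $\gamma\in(1,2)$ and $T\ge C_dn^2L$, then*
$$\mathfrak R_1(T,\delta)\asymp_{\gamma,d}\Big(\frac LT+\Big(\frac{n^2L}{T}\Big)^{d/(d-2)}\Big)^{1-1/\gamma}.$$

Take $d=3$, $\gamma=3/2$, $T=n^{5/2}$ and fixed $\delta$. Dividing $T$ by the mixing time predicts an error of order $n^{-1/6}$. The sample mean has error of order $n^{-1/4}$ even for a bounded reward, namely the lowest Fourier mode. The minimax rate is $n^{-1/2}$.

## 4 Conclusion and discussion

Under infinite variance, the effective sample size of a Markov trajectory is the reciprocal of its blind mass, up to the envelope in Theorem 1. The dynamics enter through $m$, and the tails enter through the exponent $1-1/\gamma$.

Several limitations remain. The estimator of Theorem 1 uses the transition kernel, and we give no efficient algorithm for its partition. Both estimators search nets of size exponential in $p$. Our lower bounds address $T$ and $\delta$, and we do not claim that the dependence on $p$ is optimal for each chain.

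## References

D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.

S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876, 2023.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44, 2016.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47, 1974.

A. Gaudillière and C. Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. *Probab. Theory Related Fields*, 158, 2014.

J. H. Halton. Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.*, 58, 1962.

J. Hermon. Relaxation times are stationary hitting times of large sets. Preprint, 2023.

J. Hofstadler. Optimal convergence rates of MCMC integration for functions with unbounded second moment. arXiv:2403.16920, 2024.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 51, 2004.

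G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.*, 309, 1988.

J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM*, 61, 2014.

A. Lovas and M. Tukora. Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974, 2026.

J. Lu, B. Pan, Y. Wang, L. Xu, B. Jiang, and L. Kong. Robust empirical risk minimization from a single dependent trajectory: non-asymptotic theory under infinite variance. *STAI-X*, 2026.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

R. I. Oliveira. Mixing and hitting times for finite Markov chains. *Electron. J. Probab.*, 17, 2012.

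Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *J. Theoret. Probab.*, 28, 2015.

A. Roy, K. Balasubramanian, and M. A. Erdogdu. On empirical risk minimization with dependent and heavy-tailed data. *NeurIPS*, 2021.

D. Rudolf and N. Schweizer. Error bounds of MCMC for functions with unbounded stationary variance. *Statist. Probab. Lett.*, 99, 2015.

D. Sarkar, A. Chakrabartty, and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

## A Proofs of Lemmas 1 and 2

For real $t\ge1$, let $K_t=t^{-1}\sum_{r\ge1}(1-1/t)^{r-1}P^r$. This is the kernel of the chain sampled at independent geometric gaps of mean $t$.

**Lemma 1.** *Let $a_1\ge a_2\ge\dots\ge0$ be summable and let $s>0$. For every set $B$,*
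$$\pi\Big(\sum_ra_rP^r1_B>\frac43\Big(sa_1+\sum_ra_r\Big)\pi(B)\Big)\le m(s).$$

*Proof.* Otherwise, the first time $\sigma\ge1$ in this set satisfies $\mathbb P(\sigma\le s)\ge3/4$. The strong Markov property then gives
$$\mathbb E\Big[1_{\sigma\le s}\sum_ra_r1_B(X_{\sigma+r})\Big]>\Big(sa_1+\sum_ra_r\Big)\pi(B).$$
On the left, the coefficient of $1_B(X_j)$ is at most $a_{\max(1,j-\lfloor s\rfloor)}$. Stationarity gives the opposite inequality. □

**Lemma 2.** *Let $\zeta\in(0,1)$ and $18m(s)/\zeta\le u\le\frac{2\zeta}{3(1+s/t)}$. There is a set $U$ with $\pi(U)\le9m(s)/\zeta$ such that*
$$\langle1_A,K_t1_A\rangle\le\zeta\pi(A)\quad\text{for all }A\subset U^c\text{ with }\pi(A)\le u.$$

*Proof.* Call $A$ sticky if $\pi(A)\le u$ and the inequality fails. For such $A$, Lemma 1 gives $K_t1_A\le8\zeta/9$ off a set of mass $m(s)$. Hence $\pi(A)\le9m(s)/\zeta\le u/2$. The union of two disjoint sticky sets is therefore sticky. Let $U$ be the union of a maximal disjoint family of sticky sets. The family is countable, and all its finite unions obey the mass bound. □

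We will also use Cheeger's inequality [Lawler and Sokal, 1988] in the following form. Let $Q$ be a symmetric measure on pairs whose marginals are at most $\pi$, and put $\mathcal E_Q(g)=\frac12\iint(g(x)-g(y))^2\,dQ$. If $g\ge0$ is in $L^2$ and $Q(A,A^c)\ge\kappa\pi(A)$ for all $A\subset\{g>0\}$, then
$$\|g\|_2^2\le2\kappa^{-2}\mathcal E_Q(g).\tag{3}$$

## B Proof of Lemma 3

**Lemma 3.** *Let $\gamma\in(1,2)$ and $72m(s)\le u\le1/12$. Put $t=12su$ and $N=\lceil1/u\rceil$. Let $(Z_l)$ be a stationary chain with kernel $K_t$, and let $\mu=N^{-1}\sum_{l=1}^N\delta_{Z_l}$.*

*There are a set $O$ with $\pi(O)\le Cu$, at most $1/u$ sets $B_i'$ of mass at least $u/2$, and functions $\psi_i\ge0$ with $\sum_i\psi_i=1_{O^c}$, such that*
$$w=\sum_i\psi_i\,\frac{\mu(B_i')}{\pi(B_i')}$$
*has two properties.*

*(i) For $y\notin O$, $\mathbb Ew(y)=1$ and $\mathbb Ew(y)^2\le14$.*

*(ii) For every $f\in L^2$ vanishing on $O$,*
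$$\big(\mathbb E|\mu(f)-\pi(wf)|^2\big)^{1/2}\le C_\gamma\big(u^{1/2}\|f\|_2+u^{1/q}\|f\|_\gamma\big).$$

*Proof.* Note that $t\ge1$, because $m(s)\ge1/s$. Write $K=K_t$, $S=(K+K^*)/2$, $Q(dx,dy)=\pi(dx)S(x,dy)$ and $\mathcal E=\mathcal E_Q$. Lemma 2 with $\zeta=1/4$ gives a set $U$ with $\pi(U)\le u$ and
$$Q(A,A)\le\pi(A)/4\qquad(A\subset U^c,\ \pi(A)\le u).\tag{4}$$

*Step 1: the partition.* Since $\gamma<2$, the number $a=\frac12(\frac12-\frac1q)$ is positive. Put $\omega(v)=\frac18(1-(1+v/u)^{-a})$. Consider measurable labellings of the states by countably many real numbers. Modulo null sets, they form a complete metric space, with distance the mass on which two labellings differ. The level sets of a labelling are its cells. The functional
$$Q(x\text{ and }y\text{ lie in different cells})+\sum_{\text{cells }B}\pi(B)\,\omega(\pi(B))$$
is nonnegative and Lipschitz. By the variational principle of Ekeland [1974], for any $\iota>0$ there is a labelling such that relabelling a set $A$ lowers the functional by at most $\iota\pi(A)$. Fix one, with $\iota\le1/8$ sufficiently small in terms of $a$ and $u$.

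Let $B_i$ be the cells of mass above $u$. Let $\Gamma$ be their union, and let $V=(\Gamma\cup U)^c$.

Give a fresh label to $A\subset B_i$, where $v=\pi(A)\le\pi(B_i)/2$. The first term of the functional rises by $2Q(A,B_i\setminus A)$. The second falls by at least $v(\omega(\pi(B_i))-\omega(v))$. Since $1+\pi(B_i)/u\ge\frac43(1+v/u)$, we obtain
$$Q(A,B_i\setminus A)\ge c_\gamma\,v\,(1+v/u)^{-a}.\tag{5}$$

Next give a fresh label to $A\subset V$. By (4), pairs in $A$ that already shared a cell have $Q$-mass at most $\pi(A)/4$. Thus the first term changes by at most $2Q(A,A^c)-Q(A,A)+\pi(A)/4$. The second rises by at most $\pi(A)/8$. Since $Q(A,A)=\pi(A)-Q(A,A^c)$, we obtain
$$Q(A,A^c)\ge\pi(A)/6\qquad(A\subset V).\tag{6}$$

*Step 2: second moments.* Write $\sum_{l=1}^NK^l=\sum_ra_rP^r$. Here $a_r$ is the probability that $r$ is among the first $N$ sampling times. It is nonincreasing, $\sum_ra_r=N$, and $sa_1=s/t\le N$. Define
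$$B_i'=\Big\{x\in B_i:\ \sum_{l=1}^NK^l(x,B_i)\le3N\pi(B_i)\Big\}.$$
Lemma 1 gives $\pi(B_i')\ge\pi(B_i)-m(s)\ge\pi(B_i)/2$. Expanding the square,
$$\mathbb E\Big(\frac{\mu(B_i')}{\pi(B_i')}\Big)^2\le\frac1{N\pi(B_i')}+\frac{6\pi(B_i)}{\pi(B_i')}\le14.$$
By convexity, (i) holds for any admissible choice of the $\psi_i$.

*Step 3: approximation on the large cells.* Define
$$\|G\|_*=\inf\{\|G'\|_2+u^{1/2-1/q}\|G''\|_q:\ G=G'+G''\}.$$
By interpolation, a linear operator bounded on $L^2$ and $L^\infty$ is bounded for this norm.

Fix $g\in L^2$. On each $B_i$, let $G$ be $g$ minus its median on $B_i$, and put $G=0$ off $\Gamma$. Let
$$y_j=\inf\{y\ge0:\pi(G>y)\le2^ju\},\qquad j\ge0.$$
Every subset of $\{G>y_j\}$ has mass at most $2^ju$ and occupies at most half of each cell. Apply (3) and (5), with $Q$ restricted to pairs in a common $B_i$. This gives
$$\|(G-y_j)_+\|_2\le C_\gamma2^{aj}\mathcal E(g)^{1/2}.$$
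If $y_j>0$, then $\pi(G\ge y_j)\ge2^ju$. Hence
$$y_j-y_{j+1}\le C_\gamma2^{(a-1/2)j}(\mathcal E(g)/u)^{1/2}.$$
The sequence $y_j$ is eventually zero, so $y_j$ obeys a bound of the same form. Since $1+q(a-1/2)<0$,
$$\|G_+\wedge y_0\|_q^q\le uy_0^q+\sum_{j\ge0}2^{j+1}uy_j^q\le C_\gamma u\,(\mathcal E(g)/u)^{q/2}.$$
Treating $-G$ in the same way, we get $\|G\|_*\le C_\gamma\mathcal E(g)^{1/2}$.

The operator $\Pi g=\sum_i1_{B_i}\pi(g\mid B_i')$ has norm at most $\sqrt2$ on $L^2$ and $L^\infty$. Since $1_\Gamma g-\Pi g=G-\Pi G$,
$$\|1_\Gamma g-\Pi g\|_*\le C_\gamma\mathcal E(g)^{1/2}.\tag{7}$$

*Step 4: the remaining states.* By (3), (6) and positivity of the kernel, $S_V=1_VS1_V$ has $L^2$ norm at most $1-1/72$. Run an $S$-chain $(Z_l')$ from $y$ until the first time $\sigma\ge0$ outside $V$, and put
$$\mathcal Hg(y)=\mathbb E_y[g(Z_\sigma');\ Z_\sigma'\in\Gamma],\qquad\chi=\mathcal H1.$$
The Neumann series for $(I-S_V)^{-1}$ shows that $\mathcal H$ is bounded on $L^2$ by an absolute constant. It is also a contraction on $L^\infty$. Since $1-\chi$ is almost everywhere the probability of stopping in $U\setminus\Gamma$, the same series gives $\|1-\chi\|_2^2\le Cu$. Thus $O=\{\chi<1/2\}$ has mass at most $Cu$.

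Let $e(x)=\int|g(x)-g(y)|S(x,dy)$, so that $\|e\|_2^2\le2\mathcal E(g)$. Summing increments up to time $\sigma$ gives
$$|\chi g-\mathcal Hg|\le(I-S_V)^{-1}(1_Ve).$$
Together with (7), this gives $\|\chi g-\mathcal H\Pi g\|_*\le C_\gamma\mathcal E(g)^{1/2}$. Set $\psi_i=1_{O^c}\mathcal H1_{B_i}/\chi$. Dividing by $\chi$ on $O^c$,
$$\Big\|1_{O^c}g-\sum_i\psi_i\,\pi(g\mid B_i')\Big\|_*\le C_\gamma\mathcal E(g)^{1/2}.\tag{8}$$

*Step 5: the variance.* Put $\varphi=f-\sum_i\pi(\psi_if)1_{B_i'}/\pi(B_i')$, so that $\mu(\varphi)=\mu(f)-\pi(wf)$. By (8) and Hölder's inequality, every $g\in L^2$ satisfies
$$\langle\varphi,g\rangle\le b\,\mathcal E(g)^{1/2},\qquad b=C_\gamma(\|f\|_2+u^{1/q-1/2}\|f\|_\gamma).$$
Take $g=(\lambda+I-S)^{-1}\varphi$ with $\lambda>0$. Then $\lambda\|g\|_2^2+\mathcal E(g)\le b\,\mathcal E(g)^{1/2}$. So $\mathcal E(g)\le b^2$, and $(I-S)g\to\varphi$ in $L^2$ as $\lambda\to0$.

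We use the forward–backward decomposition of Lyons and Zheng [1988]:
$$\begin{aligned}2\sum_{l=1}^N(I-S)g(Z_l)={}&\sum_{l=1}^N[g(Z_{l+1})-Kg(Z_l)]+\sum_{l=1}^N[g(Z_{l-1})-K^*g(Z_l)]\\&+[g(Z_1)-g(Z_0)]-[g(Z_{N+1})-g(Z_N)].\end{aligned}$$
Each bracket has second moment at most $2b^2$, and the terms within each sum are orthogonal. Hence $(\mathbb E\mu(\varphi)^2)^{1/2}\le3b/\sqrt N\le3b\sqrt u$, which is (ii). □

## C Proof of Lemma 4

Fix $\eta=10^{-9}$. In this appendix, constants depend on $\gamma$ and $k$.

**Lemma 4.** *Let $\gamma\in(1,2)$. For every $T$ there is an estimator based on $(X_t,Y_t)_{t=1}^T$ whose error for $\mathbb EY$ is at most $C\Psi_k(T)$ with probability at least $1-\eta$, whenever $\mathbb E|Y|^\gamma\le1$.*

*Proof.* Let $n>0$ and $\varepsilon=\Psi_k(n)$. We construct a randomized procedure with expected duration at most $Cn$ and error at most $C\varepsilon$ with probability $1-\eta/4$.

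This suffices. Take $n=T/C'$ with $C'$ large, and output zero if the data run out. By Markov's inequality, the total failure probability is at most $\eta/2$. Taking the median over the auxiliary randomness at most doubles it. Finally, $\Psi_k(T/C')\le C'^k\Psi_k(T)$.

If $\varepsilon$ exceeds a small constant, output zero. Otherwise, note that $n\ge\varepsilon^{-q}$ and
$$m(s)\le\varepsilon^q(n/s)^{kq}\qquad(s\le n).$$
Clip $Y$ at $\pm\varepsilon^{1-q}$, and let $f(x)=\mathbb E[\bar Y\mid X=x]$. Then
$$|\pi f-\mathbb EY|\le\varepsilon,\qquad\|f\|_\gamma\le1,\qquad\|f\|_2^2\le\mathbb E\bar Y^2\le\varepsilon^{2-q}.$$

Let $J=\lceil28\log(1/\varepsilon)\rceil$. For $j\le J$, phase $j$ is the sampling scheme of Lemma 3 with
$$s_j=n/j^2,\qquad u_j=72\varepsilon^qj^{2kq}.$$
For small $\varepsilon$ we have $u_J\le1/12$. Phase $j$ has expected duration at most $24s_j$. The estimator (1) satisfies the telescoping identity
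$$\widehat\mu-\pi f=\frac1{14}\sum_{j\le J}\Delta_j-\sum_{j\le J}\pi(r_{j-1}f;O_j)-\pi(r_Jf),\tag{9}$$
where $\Delta_j=|I_j|^{-1}\sum_{t\in I_j}z_j(X_t)\bar Y_t-\pi(w_jz_jf)$.

*Step 1: independent phases.* Suppose first that the phases are independent and stationary. Lemma 3(i) gives $\mathbb Er_j(y)^2\le(13/14)^j$ for every $y$. By Minkowski's integral inequality,
$$\mathbb E\|z_jf\|_r^2\le(13/14)^{j-1}\|f\|_r^2\qquad(r=\gamma,2).$$
Apply Lemma 3(ii) to $z_jf$, conditionally on the earlier phases. The conditionally centred noise $\bar Y_t-f(X_t)$ adds a variance of at most $u_j(13/14)^{j-1}\varepsilon^{2-q}$. Therefore
$$(\mathbb E\Delta_j^2)^{1/2}\le C\varepsilon j^{kq}(13/14)^{j/2}.$$
The term $\pi(r_{j-1}f;O_j)$ obeys the same bound, because $\pi(|f|;O_j)\le Cu_j^{1/q}$. The last term of (9) has $L^2$ norm at most $(13/14)^{J/2}\le\varepsilon$. Summing, (9) has second moment at most $C\varepsilon^2$.

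*Step 2: separating the phases.* Apply Lemma 2 with $\zeta=9/10$, $s=n/J^3$, $t=5s$ and $u=1/2$. The resulting set has mass $\pi(U)\le10\varepsilon^qJ^{3kq}$. Between consecutive phases, discard $J'=\lceil C_2J^2\rceil$ steps of the kernel $(K_t+2I)/3$, with $C_2$ chosen below. These gaps have total expected duration at most $Cn$.

For the analysis, let $R$ be the kernel that proposes $y\sim\pi$ from $x$ and accepts exactly when $x$ or $y$ lies in $U$. It is $\pi$-reversible. Replace each gap step by
$$\widetilde K=(K_t+R+I)/3.$$
All marginals remain $\pi$. The law of the sampled data changes by at most $JJ'\pi(U)$ in total variation, which is below $\eta/8$ for small $\varepsilon$.

Let $\pi(A)\le1/2$. The stationary flow out of $A$ under $R$ is at least $\pi(A\cap U)/2$. Under $K_t$ it is at least $(\pi(A\setminus U)/10-\pi(A\cap U))_+$. So the flow under $\widetilde K$ is at least $c\pi(A)$. Applying (3) on both sides of a median gives $\langle g,(I-\widetilde K)g\rangle\ge c\operatorname{Var}_\pi g$.

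Since $\widetilde K$ holds with probability at least $1/3$,
$$\|g\|_2^2-\|\widetilde Kg\|_2^2\ge\tfrac23\langle g,(I-\widetilde K)g\rangle.$$
Thus $\widetilde K$ contracts centred functions in $L^2$ by a factor $1-c$. By the Markov property, bounded functions $F_j$ of the separate phases satisfy, in the modified process,
$$\Big|\mathbb E\prod_jF_j-\prod_j\mathbb EF_j\Big|\le J(1-c)^{J'}\prod_j\|F_j\|_\infty.\tag{10}$$

Each $w_j$ is a combination of at most $\varepsilon^{-q}$ fixed functions bounded by one. Its coefficients depend only on phase $j$ and are at most $\varepsilon^{-q}$. Also $|\bar Y|\le\varepsilon^{-q}$. Hence the square of (9) expands into products of the form (10), for which the quantities $\prod_j\|F_j\|_\infty$ sum to at most $e^{C_1J^2}$.

For $C_2$ large, its expectation in the modified process is within $\varepsilon^2$ of the value in Step 1. Chebyshev's inequality and the total variation bound complete the proof. □

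## D Proofs of Lemmas 5 and 6

Let $N=\lfloor T/2\rfloor$ and $N_D=\sum_{i=0}^{N-1}1_D(X_i)$. For $0\le i<N$, window $i$ of length $n$ consists of the data at times $i+1,\dots,i+n$. Let $n_0$ be the least integer with $m(n_0)\le10^{-14}$, or $\infty$ if there is none.

**Lemma 5.** *There is a set $U$ with $\pi(U)\le10^{-7}$ and the following property. Let $n_0\le n\le N$, and call a window of length $n$ bad if it lies in a given event of probability at most $\eta$. Then*
$$\mathbb P(N_U<N/4\text{ and at least }N/2\text{ windows are bad})\le2e^{-N/(12n)}.$$

*Proof.* Assume $n_0\le N$, as otherwise there is nothing to prove. Take $U$ from Lemma 2 with $\zeta=10^{-6}$, $s=t=n_0$ and $u=\zeta/3$. Let $D_0$ be the set of states from which the next window is bad with probability above $1/100$. Then $\pi(D_0)\le10^{-7}$. Put $D=D_0\setminus U$.

For $A,B\subset D$,
$$\langle1_A,K_t1_B\rangle\le\min\{\pi(A),\ \pi(B),\ \zeta\pi(A)+\zeta\pi(B)\}.$$
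Let $f,g\ge0$ be unit vectors supported on $D$, and integrate this bound with $A=\{f>x\}$ and $B=\{g>y\}$. Use its first term when $y\le\sqrt\zeta x$, its second when $x\le\sqrt\zeta y$, and its third otherwise. This gives $\|1_DK_t1_D\|_{2\to2}\le2\sqrt\zeta$.

Put $b=250/t\le1$. Expand $\prod_{i<N}(1+b1_D(X_i))$ and discount each time gap $r$ by $(1-1/t)^r$. The gaps sum to at most $N$, so
$$\mathbb E(1+b)^{N_D}\le1+bN\pi(D)e^{2N/t}\sum_{l\ge0}(2bt\sqrt\zeta)^l\le e^{3N/t}.$$
Hence $\mathbb P(N_D\ge N/8)\le e^{-N/t}$.

Let $E_i$ indicate that $X_i\notin D_0$ and window $i$ is bad. Along a residue class modulo $n$, these indicators have conditional means at most $1/100$. Each class has at most $2N/n$ members. Jensen's inequality across the classes gives
$$\mathbb E\exp\Big(\frac1n\sum_iE_i\Big)\le e^{0.035N/n}.$$
So $\mathbb P(\sum_iE_i\ge N/8)\le e^{-N/(12n)}$. The number of bad windows is at most $N_U+N_D+\sum_iE_i$. □

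**Lemma 6.** *If $\pi(U)\le1/2000$, then $\mathbb P(N_U\ge N/4)\le2e^{-N/(32\tau_T)}$.*

*Proof.* Put $b=1/(4\tau_T)$ and $a=b(1_U-1/8)$. Define $V_0=1$ and $V_{j+1}=\max(1,e^aPV_j)$. These bounded functions increase with $j$, and $V_j(x)\ge\mathbb E_x\exp\sum_{i<j}a(X_i)$. We show by induction that $A_j=\{V_j>1\}$ has mass at most $1/2$ for $j\le N$.

Assume this for $j$, and let $\sigma\ge0$ be the entrance time of $A_j^c$. The recursion gives $V_j(x)\le\mathbb E_xe^{b(\sigma\wedge j)}$. Since $\mathbb P(\sigma\wedge j\ge y)\le e^{1-y/\tau_T}$, we have $\pi(V_j^2)\le2\sqrt e$. Consequently $V=V_{j+1}\le e^bPV_j$ satisfies $\pi(V^2)\le6$.

With $A=A_{j+1}$, we have $e^{-a1_A}V\le PV$. Integrating and using $e^{-a}\ge1-a$ gives $\pi(aV;A)\ge0$. Therefore
$$\pi(A)\le\pi(V;A)\le8\pi(V;U)\le8\sqrt{6\pi(U)}\le1/2.$$
This closes the induction. It follows that $\mathbb Ee^{b(N_U-N/8)}\le\pi(V_N)\le2$, and Markov's inequality applies. □

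## E Proofs of Theorem 1 and Corollary 1

*Upper bound.* Let $\Theta_0$ be one point of $\Theta$. For $1\le j\le j_*=\lceil\log_2(2T)\rceil$, let $\Theta_j$ be a maximal $2^{1-j}$-separated subset of $\Theta$. Then $|\Theta_j|\le3^{jp}$. Link each $\theta\in\Theta_j$ to a nearest $\theta'\in\Theta_{j-1}$. The variable
$$Y=2^{j-2}\big(\ell(\theta;\xi)-\ell(\theta';\xi)\big)$$
satisfies $|Y|\le H_\xi$.

Put $x=T/(p+L)$ and $n_j=\lceil x/(360j)\rceil$. If $n_j\ge n_0$, estimate $\mathbb EY$ by the median of the estimates of Lemma 4 over the $N$ windows of length $n_j$. Otherwise estimate it by zero. In the second case the error is at most $1\le C\Psi_k(n_j)$.

In the first case $n_j\le x/(180j)$ and $N\ge T/3$. By Lemma 5, the probability that $N_U<N/4$ and some link has error above $C\Psi_k(n_j)$ is at most
$$\sum_{j\ge1}3^{jp}\cdot2e^{-5j(p+L)}\le\delta/4.$$
The set $U$ is the same for all links. Under (2), $\mathbb P(N_U\ge N/4)\le\delta/2$, by Markov's inequality or by Lemma 6.

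Sum the rescaled link estimates to estimate the risk of each point of $\Theta_{j_*}$ relative to $\Theta_0$. Output a minimizer. With probability at least $1-\delta$, its excess risk is at most
$$\frac1T+C\sum_j2^{-j}\Psi_k(n_j)\le\frac1T+C\Psi_k(x)\sum_j2^{-j}(360j)^k\le C_{\gamma,k}\Psi_k(x).$$
This proves (b).

*Lower bounds.* Take $\Theta=[-1,1]$, embedded in $\mathbb R^p$, and $\ell(\theta;\xi)=\theta\xi$. For a set $A$ of mass $v>0$, consider the two models $\xi=\pm v^{-1/\gamma}1_A(X)$. Their excess risks are $(1\pm\theta)v^{1/q}$, and their data agree when $A$ is missed. Hence
$$M_T(A)>2\delta\quad\Longrightarrow\quad\mathfrak R_p(T,\delta)\ge\pi(A)^{1/q}.\tag{11}$$
The same argument applies with $1_A(X_t)$ replaced by independent Bernoulli variables of mean $v=\min(1/2,L/(4T))$, because $(1-v)^T\ge\sqrt\delta>2\delta$. These two bounds give (a).

For a reversible chain, the spectral theorem for $1_{A^c}P1_{A^c}$ gives $M_{j+1}(A)=\int y^j\,d\nu(y)$, where $\nu$ is a subprobability measure on $[-1,1]$. Apply Jensen's inequality with the even $j\in\{T-1,T\}$. This yields
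$$M_T(A)\ge M_s(A)^{2T/s}\qquad(2\le s\le T).\tag{12}$$
Let $s=\lceil9T/L\rceil\le10T/L$. If $h(A)>s$, then $M_T(A)>2\delta$. This follows from (12) when $s\le T$, and from monotonicity otherwise. With (11) and the Bernoulli bound, it proves the first claim of (c).

If $4T/L<\tau_T$, then some $B$ with $\pi(B)\ge1/2$ and some $2\le s\le T$ satisfy $M_s(B)>e^{-sL/(4T)}$. By (12), $M_T(B)\ge\sqrt\delta$, and (11) proves the second claim. □

*Corollary 1.* Doubling gives $\Psi_k\le Dm^{1/q}$ for $k=1+\log_2D$. It also absorbs constant factors in the argument of $m$. □

## F Proof of Theorem 2

Take $\Phi=\varrho I_d$ with standard Gaussian marginal and $t_0=\sqrt T$. The bound $m\le C\bar m$ of Appendix H holds for every $d$. For $\gamma=2$ and $k\ge1$, it gives
$$\Psi_k(T)\le\Psi_1(T)\le CT^{-1/4}(\log T)^{-1/2}.$$

Use the loss $\theta\xi$ on $[-1,1]$. Let $\varepsilon=T^{-1/4}/8$, draw $\beta\sim N(0,I_d/d)$, and put
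$$\xi_t=\pm\varepsilon+\tfrac12\beta^\top X_t$$
with a uniformly random sign. Assumption 3 holds when $\|\beta\|^2\le2$, which has probability tending to one as $d\to\infty$.

Given the states and the sign, $(\xi_t)$ is Gaussian with mean $\pm\varepsilon\mathbf 1$. Its covariance converges in probability to $\Sigma/4$, where $\Sigma_{ij}=\varrho^{|i-j|}$. Moreover,
$$\mathbf 1^\top\Sigma^{-1}\mathbf 1=\frac{T(1-\varrho)+2\varrho}{1+\varrho}\le2\sqrt T.$$
The limiting Kullback–Leibler divergence between the two signs is therefore at most $16\varepsilon^2\sqrt T=1/4$. By Pinsker's inequality, every test errs with probability at least $0.3$ when $d$ is large. So every estimator has, for some admissible $\beta$ and sign, excess risk at least $\varepsilon$ with probability above $1/8$. □

## G Proof of Theorem 3

**Lemma 7.** *If $\gamma\in(1,2]$ and $\mathbb E|Y|^\gamma\le1$, then $\mathbb E|n^{-1}\sum_{t=1}^nY_t-\mathbb EY|\le C\Psi_{1/2}(n)$.*

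*Proof.* Write $\Psi=\Psi_{1/2}(n)$ and $f(x)=\mathbb E[Y\mid X=x]$. Independent centred variables satisfy $\mathbb E|\sum W_t|^\gamma\le2\sum\mathbb E|W_t|^\gamma$ [von Bahr and Esseen, 1965]. Applied conditionally on the states, this bounds the contribution of $Y_t-f(X_t)$ by $4n^{-1/q}\le4\Psi$.

Let $\mu$ be the empirical measure of $X_1,\dots,X_n$, and let $Z=1\{\mu f>\pi f\}$. Define $g$, with values in $[0,1]$, by $\langle g,\varphi\rangle=\mathbb E[Z\mu(\varphi)]$. Let $G$ be $g$ minus its median. Then
$$\mathbb E|\mu f-\pi f|=2\langle f,g-\pi g\rangle\le4\|G\|_q.$$
It suffices to bound $\|G_+\|_q$, since $G_-$ is handled by replacing $Z$ with $1-Z$.

For $j\ge1$, put $A_j=\{G>2^{-j}\}$ and $B_j=\{G\le2^{-j-1}\}$. Let $v_j(x)$ be the probability of entering $A_j$ before $B_j$ from $x$, counting time zero. The function $d_j=(I-P)v_j$ has mean zero. It is nonnegative on $A_j$, nonpositive on $B_j$, and zero elsewhere. The number
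$$\kappa_j=\pi(d_j;A_j)=\pi(Pv_j;B_j)$$
is the probability that a passage from $B_j$ to $A_j$, without return to $B_j$, starts at a given time.

With probability at least $1/2$, the chain visits $B_j$ in the first $h(B_j)$ steps and $A_j$ in the next $h(A_j)$ steps. A union bound gives $\max\{h(A_j),h(B_j)\}\ge1/(4\kappa_j)$. Since $\pi(B_j)\ge1/2\ge\pi(A_j)$, the definition of $\Psi$ gives
$$\pi(A_j)^{2/q}\le\Psi^2(1+4n\kappa_j).\tag{13}$$

Put $v=\sum_j2^{-j}v_j$, $d=(I-P)v$ and $F=\langle d,g\rangle$. Then $0\le v\le\min(1,4G_+)$. The signs of $d_j$ give
$$\langle d_j,g\rangle=\langle d_j,G-2^{-j-1}\rangle\ge\tfrac12\pi(d_jG;A_j)\ge\max\Big\{2^{-j-1}\kappa_j,\ \tfrac18\langle d_j,v\rangle\Big\}.$$
Hence $\sum_j4^{-j}\kappa_j\le2F$ and $\langle d,v\rangle\le8F$.

The sum $\sum_{t=1}^nd(X_t)$ equals $v(X_1)-v(X_{n+1})$ plus a martingale of variance at most $2n\langle d,v\rangle$. Multiplying by $Z$ and taking expectations gives $nF\le1+4\sqrt{nF}$. So $nF\le C$. Since $q\ge2$, (13) now yields
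$$\|G_+\|_q^2\le4\sum_j4^{-j}\pi(A_j)^{2/q}\le C\Psi^2.\qquad\square$$

To prove the theorem, use the construction of Appendix E with the median of plain window averages at every level. If $n_1>N$, output any point. If $n_1<n_0$ the bound is trivial, because the excess risk is at most $2$.

For levels with $n_j\ge n_0$, Lemma 7 and Markov's inequality replace Lemma 4. For the other levels, call a window of length $n_0$ bad if some initial average of $H_\xi$ in it exceeds $1/\eta$. By the maximal ergodic inequality, this has probability at most $\eta$.

One more application of Lemma 5 costs probability at most $\delta/4$. It bounds all medians at these levels by $1/\eta$, so their errors are at most $C\Psi_{1/2}(n_j)$. The summation in Appendix E applies with $k=1/2$. □

## H Proofs of Corollaries 2 and 3

Let $\mathcal E_P(g)=\langle g,(I-P)g\rangle$. Suppose $P$ is reversible and $0\le g\le1$ vanishes on $A$. The spectral theorem and Bernoulli's inequality give
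$$M_n(A)\ge\langle g,(1_{A^c}P1_{A^c})^{n-1}g\rangle\ge\|g\|_2^2-n\mathcal E_P(g).$$
Consequently,
$$\|g\|_2^2\ge1/2\quad\Longrightarrow\quad h(A)\ge1/(4\mathcal E_P(g)).\tag{14}$$

*Corollary 2.* Put $b(v)=v\min\{1,\log(e/v)/t_0\}$. Let $S$ be the Ornstein–Uhlenbeck operator with correlation $\varrho^2$. The operator $P$ preserves the $j$th Wiener chaos and has norm at most $\varrho^j$ there. Thus
$$\|f\|_2^2-\|Pf\|_2^2\ge\mathcal E_S(f)\ge\operatorname{Var}_\pi(f)/t_0.$$
Hypercontractivity [Nelson, 1973] states that $\langle g,Sg\rangle\le\|g\|_{1+\varrho^2}^2$.

Let $f\ge0$ be a unit vector vanishing on a set $A$ of mass $v$, and put $D=\{f<1/2\}$. Either $\operatorname{Var}_\pi f\ge1/4$ or $\pi f\ge\sqrt3/2$. In both cases $\operatorname{Var}_\pi f\ge\pi(D)/8$. If $\pi(D)\ge\sqrt{v/e}$, this gives $\mathcal E_S(f)\ge c\,b(v)$. Otherwise, apply hypercontractivity and Hölder's inequality to $g=(1/2-f)_+$:
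$$\mathcal E_S(f)\ge\mathcal E_S(g)\ge\frac v4\big(1-\pi(D)^{1/(2t_0)}\big)\ge c\,b(v).$$

It follows that $M_n(A)\le\|P1_{A^c}\|_{2\to2}^n\le e^{-cnb(v)}$. Hence $\tau_T\le Ct_0$, and inverting $b$ gives $m(x)\le C\bar m(x)$ for $x\ge t_0$. For $t_0\le s\le x$,
$$\bar m(s)\le\frac xs\Big(1+\log\frac xs\Big)\bar m(x).$$
So $\Psi_k(x)\le C_{\gamma,k}\bar m(x)^{1/q}$ whenever $k>1/q$. Theorem 3 gives the upper bound.

For $\Phi=\varrho I$, use a standardized coordinate $x_1$. Take $A=\{x_1>y\}$ with $y$ large, and $g=\min\{1,y(y-x_1)_+\}$. Gaussian tail estimates give $\pi(g<1)\le Cv$ and $y^2\le2\log(1/v)$, where $v=\pi(A)$. Therefore
$$\mathcal E_P(g)\le\min\{\|1-g\|_2^2,\ \|g'\|_2^2/t_0\}\le Cb(v).$$
By (14) and monotonicity, $m(x)\asymp\bar m(x)$ for $x\ge t_0$. Apply Theorem 1(c). □

*Corollary 3.* Constants here depend on $d$. We use the discrete Sobolev inequality
$$\|f-\pi f\|_{2d/(d-2)}^2\le Cn^2\mathcal E_P(f),$$
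which follows from the one on the continuous torus by multilinear interpolation. If $f$ vanishes on a set $A$ of mass $v$, then $\|f\|_2\le2v^{1/d-1/2}\|f-\pi f\|_{2d/(d-2)}$. Since the walk is lazy,
$$M_s(A)\le\exp\big(-c(s-1)v^{1-2/d}/n^2\big).$$
In particular, $\tau_T\le Cn^2$.

Conversely, let $A$ be a cube of side $r\le n/10$, and let $g=\min\{1,\operatorname{dist}_\infty(\cdot,A)/r\}$. Then $\mathcal E_P(g)\le Cv/r^2=Cv^{1-2/d}/n^2$. By (14),
$$m(x)\asymp\frac1x+\Big(\frac{n^2}x\Big)^{d/(d-2)}\qquad(x\ge n^2),$$
where the first term dominates once $x\gtrsim n^d$. This profile is doubling, so Corollary 1 applies. □
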